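\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Exact worst-case error of decentralized gradient descent]
{The exact worst-case error of decentralized gradient descent with diminishing stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the decentralized gradient descent
$$
x_i(t+1)=\sum_{j=1}^m w_{ij}x_j(t)-\alpha(t)\nabla f_i(x_i(t))
$$
for a $\mu$-strongly convex total cost and $L$-smooth local costs that need not be convex. For $\alpha(t)=a/(t+w)^p$ with $\alpha(0)$ at most of order $\mu(1-\beta)/L^2$, where $1-\beta$ is the spectral gap, Choi and Kim proved an $O(t^{-p})$ error bound. We determine the worst-case error itself, at every iteration and for every non-increasing stepsize with $\alpha(0)\le(1+\beta)/(2L)$, provided the prescribed initial radius is not too small. It is the norm of the solution of an explicit affine recursion in the plane, and one quadratic problem attains it for all these stepsizes and all $t$. It follows that the stability threshold is exactly $\mu(1-\beta)/L^2$. We also find the sharp rate for all $a,w,p$, the best constant in front of $t^{-p}$, and an asymptotically optimal non-increasing stepsize. The results extend to $\ell$-weakly convex local costs, $0\le \ell\le L$, with $L\ell$ in place of $L^2$ in the threshold.
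\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

In distributed optimization, $m$ agents connected by a network solve
\begin{equation}\label{prob}
\min_{x\in\R^d}\ f(x):=\frac1m\sum_{i=1}^m f_i(x),
\end{equation}
where agent $i$ has access to $f_i$ alone and can communicate only with its neighbors. The basic method is the decentralized gradient descent (DGD) of Nedi\'c and Ozdaglar \cite{NO},
\begin{equation}\label{dgd}
x_i(t+1)=\sum_{j=1}^m w_{ij}x_j(t)-\alpha(t)\nabla f_i(x_i(t)),
\end{equation}
with stepsize $\alpha(t)>0$ and a doubly stochastic matrix $W=(w_{ij})$ of spectral gap $1-\beta$. Throughout the paper $f$ is $\mu$-strongly convex and each $f_i$ is $L$-smooth.

For convex local costs and a constant stepsize $\alpha$, Yuan-Ling-Yin \cite{YLY} proved linear convergence to an $O(\alpha)$-neighborhood of the minimizer $x_*$. Koloskova et al.\ \cite{KLBJS} treated stochastic gradients and changing networks, again with convex local costs in the strongly convex case. For strongly convex local costs, Larsson-Michelusi \cite{LM} found the best contraction factor toward the fixed point of \eqref{dgd}. Versini-Mangold-Dieuleveut \cite{VMD} expanded the fixed point of the adapt-then-combine variant to first order in $\alpha$.

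Our starting point is the work of Choi-Kim \cite{CK}, where the $f_i$ need not be convex. They proved the rate $O(t^{-p})$ for $\alpha(t)=a/(t+w)^p$, $0<p\le1$, under the condition
\begin{equation}\label{ck}
\alpha(0)<\frac{\mu(1-\beta)}{L(L+2\mu)},
\end{equation}
together with $a>2/\mu+2/L$ when $p=1$. Their coefficient of $t^{-p}$ grows with the initial error. They also gave an example that diverges for constant stepsizes above $\mu(1-\beta)/(L(L-2\mu))$. Choi \cite{C} obtained boundedness in a problem-dependent range, assuming that the penalized cost associated with \eqref{dgd} is strongly convex. That paper also points out that the explicit range drops from order $1/L$ to \eqref{ck} as soon as one local cost is slightly nonconvex. Most recently, Ren-Michelusi-Larsson \cite{RML} bounded the pair formed by the error of the average and the consensus error through the matrix
\begin{equation}\label{rml}
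\begin{pmatrix}1-\alpha\mu&\alpha L\\ \alpha L&\beta+\alpha L\end{pmatrix},
\end{equation}
which is stable for $\alpha<\mu(1-\beta)/(L(L+\mu))$. They assume convex local costs, but their derivation of \eqref{rml} does not use this. Tight bounds for DGD over a fixed number of steps have been computed numerically, for convex local costs, by Colla-Hendrickx \cite{CH} using performance estimation \cite{DT}. Exact linear rates for gradient tracking are studied in \cite{TCX}.

In this paper we replace the upper bounds of \cite{CK,RML} by an identity. We allow a lower curvature bound $-\ell$ on the local costs, so that $\ell=L$ is the setting of \cite{CK} and $\ell=0$ is the convex setting. The results are as follows.
\begin{enumerate}
\item The worst-case error at time $t$ equals $|Z(t)|$, where $Z(t)\in\R^2$ solves an explicit affine recursion (Theorem \ref{main}). For $\ell=L$ this holds for all non-increasing stepsizes with $\alpha(0)\le(1+\beta)/(2L)$. This range exceeds \eqref{ck} by a factor of order $L/(\mu(1-\beta))$.
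\item Within the range of Theorem \ref{main}, the stability threshold is exactly $\mu(1-\beta)/(L\ell)$. Below it we find the exact limiting error for a constant stepsize. Above it the error can grow exponentially (Theorem \ref{threshold}). In particular there is no jump at $\ell=0$.
\item For $\alpha(t)=a/(t+w)^p$ with arbitrary $a>0$ and $w\ge1$ we find the sharp rate. The rate $t^{-p}$ holds for all problems exactly when $p<1$ or $a>1/\mu$, and we compute its best constant, which does not involve the initial error (Theorems \ref{rate1} and \ref{rate2}).
\item For the error of the average, the stepsize $2/(\mu(t+w))$ is asymptotically optimal, constant included, among the non-increasing stepsizes of Theorem \ref{main} (Theorem \ref{optimal}).
\end{enumerate}
To our knowledge, no exact formula for the finite-time worst-case error was known in this setting. Table \ref{tab} compares the results.

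\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|c|}
\hline
&Local costs&Stepsize&Range for boundedness&Error\\ \hline
\cite{YLY}&convex&constant&$\frac{1+\lambda_{\min}(W)}{L}$&upper bound\\ \hline
\cite{CK}&$\ell=L$&$\frac{a}{(t+w)^p}$&$\frac{\mu(1-\beta)}{L(L+2\mu)}$&upper bound\\ \hline
\cite{C}&penalized cost SC&non-increasing&problem-dependent&boundedness\\ \hline
\cite{RML}&convex&constant&$\frac{\mu(1-\beta)}{L(L+\mu)}$&upper bound\\ \hline
Here&$\ell=L$&non-increasing&$\frac{\mu(1-\beta)}{L^2}$, exact&exact for each $t$\\ \hline
Here&$0\le\ell\le L$&non-increasing&$\frac{\mu(1-\beta)}{L\ell}$, within \eqref{step}&exact for each $t$\\ \hline
\end{tabular}
\vspace{0.15cm}
\caption{DGD with smooth local costs and a strongly convex (SC) total cost. The row \cite{RML} refers to one communication round per iteration.}\label{tab}
\end{table}

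The splitting into the error of the average and the consensus error is the one used in \cite{YLY,CK,RML}. Two further ideas make it lossless. First, the local gradients are compared with the gradients at an optimized common point, instead of at the average of the iterates. Second, the two errors are compared with $Z(t)$ through a family of linear functionals, instead of coordinate by coordinate.

Section \ref{sec2} contains the assumptions and the statements. In Section \ref{sec3} we prove a sharp one-step inequality. Section \ref{sec4} turns it into a comparison principle, derives the uniform bounds, and constructs the extremal problem. The rates are proved in Section \ref{sec5}, using an asymptotic computation given in Appendix \ref{app}. Section \ref{sec6} evaluates the formulas on an example.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, $s_+=\max\{s,0\}$, $s\wedge s'=\min\{s,s'\}$, and $J=\frac1m\mathbf 1\mathbf 1^T$. The space $(\R^d)^m$ carries the normalized inner product $\ip{\bx}{\mathbf y}=\frac1m\sum_i\ip{x_i}{y_i}$ and its norm $\|\cdot\|$, which is the norm of \cite{CK} divided by $\sqrt m$. A vector $y\in\R^d$ is identified with $(y,\dots,y)$. We set $\bar x=\frac1m\sum_ix_i$ and $\bx^\perp=\bx-\bar x$, so that $\|\bx\|^2=|\bar x|^2+\|\bx^\perp\|^2$. In the plane, $e(\omega)=(\cos\omega,\sin\omega)^T$ and $e_2=(0,1)^T$.

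\section{Preliminaries and Main Results}\label{sec2}

Fix numbers $0<\mu<L$, $0\le\ell\le L$, $0\le\beta<1$ and $\zeta\ge0$, and let $m\ge2$.

\begin{ass}\label{a1}
Each $\nabla f_i$ is $L$-Lipschitz, and each $f_i+\frac\ell2|\cdot|^2$ is convex.
\end{ass}

For $\ell=L$ the second requirement follows from the first.

\begin{ass}\label{a2}
The total cost $f$ is $\mu$-strongly convex, and its minimizer $x_*$ satisfies $\frac1m\sum_i|\nabla f_i(x_*)|^2\le\zeta^2$.
\end{ass}

The last inequality only names a constant. One may always take for $\zeta$ the number $D=\max_i|\nabla f_i(x_*)|$ used in \cite{CK}.

\begin{ass}\label{a3}
The matrix $W$ is doubly stochastic and $\|W-J\|_2\le\beta$.
\end{ass}

Such a $\beta<1$ exists when the graph is connected and $w_{ii}>0$; see \cite[Lemma 2.1]{CK}. Symmetry of $W$ is not required. The only external result used in the proofs is the following.

\begin{lem}[{\cite[Theorem 2.1.5]{N}}]\label{coco}
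Let $h:\R^d\to\R$ be differentiable, and suppose that $h$ and $\frac C2|\cdot|^2-h$ are convex, where $C>0$. Then
$$
|\nabla h(x)-\nabla h(y)|^2\le C\ip{\nabla h(x)-\nabla h(y)}{x-y}\qquad\text{for all }x,y\in\R^d.
$$
In particular $\nabla h$ is $C$-Lipschitz.
\end{lem}

\subsection{Main results}
We use the constants
$$
\gamma=1-\beta,\qquad c=\frac{L-\ell}2,\qquad K=\frac{L+\ell}2,\qquad \alpha_*=\frac{\mu\gamma}{L\ell}\in(0,\infty],
$$
$$
\sigma=\sqrt{(L-\mu)(\ell+\mu)},\qquad \Lambda=\sqrt{\sigma^2+\mu^2}=\sqrt{L\ell+\mu(L-\ell)},
$$
and the angle $\theta\in(0,\pi/2)$ given by $\cos^2\theta=(L-\mu)/(L+\ell)$. Note that $\Lambda=L$ for $\ell=L$ and $\Lambda=\sqrt{\mu L}$ for $\ell=0$.

Define $Z(t)=(U(t),V(t))^T$ by $Z(0)=(U_0,V_0)^T$ and
\begin{equation}\label{rec}
Z(t+1)=M_{\alpha(t)}Z(t)+\alpha(t)\zeta e_2,\qquad
M_\alpha=\begin{pmatrix}1-\alpha\mu&\alpha\sigma\\ \alpha\sigma&\beta-\alpha(L-\ell-\mu)\end{pmatrix}.
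\end{equation}
The stepsizes will be bounded by a number $\alpha_0>0$ such that
\begin{equation}\label{step}
L\alpha_0\le1-\gamma\cos^2\theta,\qquad \|(W-c\alpha_0I)(I-J)\|_2\le\beta-c\alpha_0,
\end{equation}
and the initial radii will satisfy
\begin{equation}\label{init}
U_0>0,\qquad 0\le V_0\le U_0\tan\theta,\qquad \gamma\sin\theta\,(U_0\cos\theta+V_0\sin\theta)\ge\alpha_0\zeta .
\end{equation}

\begin{thm}\label{main}
Suppose that Assumptions \ref{a1}--\ref{a3}, \eqref{step} and \eqref{init} hold, and that $|\bar x(0)-x_*|\le U_0$ and $\|\bx(0)^\perp\|\le V_0$.
\begin{enumerate}
\item For every non-increasing stepsize with $\alpha(0)\le\alpha_0$ and every $t\ge0$,
\begin{equation}\label{exact}
\|\bx(t)-x_*\|\le|Z(t)|\qquad\text{and}\qquad|\bar x(t)-x_*|\le U(t).
\end{equation}
\item There are $m,d$, quadratic costs $f_i$, a matrix $W$ and initial points satisfying the same hypotheses, with the same constants, such that
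$$
|x_i(t)-x_*|=|Z(t)|\qquad\text{and}\qquad|\bar x(t)-x_*|=U(t)
$$
for every such stepsize, every agent $i$ and every $t\ge0$.
\end{enumerate}
\end{thm}

\begin{rem}\label{range}
(a) For $\ell=L$ we have $c=0$, so the second condition in \eqref{step} is Assumption \ref{a3}. The first one holds strictly whenever $\alpha_0\le\max\{(1+\beta)/(2L),\alpha_*\}$.

(b) For symmetric $W$, the second condition means $(L-\ell)\alpha_0\le\beta+\lambda_{\min}(W)$.

(c) For any $W$, put $\beta_0=\|W-J\|_2$ and $\beta=\beta_0+(L-\ell)\alpha_0$. Then the second condition holds by the triangle inequality. If moreover $\alpha_0<\mu(1-\beta_0)/\Lambda^2$, then $\mu\gamma>L\ell\alpha_0$, so $\beta<1$ and $\alpha_0<\alpha_*$. In that case the first condition holds too, because $\ell\alpha_0\le\gamma\mu/L$ and $\cos^2\theta\le1-\mu/L$ give $L\alpha_0+\gamma\cos^2\theta\le(L-\ell)\alpha_0+\gamma\le1$.

(d) Part (1) applies to all initial points, since \eqref{init} holds for every positive $U_0\ge\max\{V_0\cot\theta,\ (L+\ell)\alpha_0\zeta/(\gamma\sigma)\}$. We do not claim an exact formula for radii that violate \eqref{init}.
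\end{rem}

By Theorem \ref{main}, worst-case questions about \eqref{dgd} become questions about \eqref{rec}. We begin with stability. For $\alpha,\alpha_0<\alpha_*$ put
\begin{equation}\label{consts}
b(\alpha)=\frac{\Lambda\zeta\alpha}{\mu\gamma-L\ell\alpha},\qquad
\mu_0=\frac{\mu\gamma-L\ell\alpha_0}{\gamma+(L-\ell)\alpha_0},\qquad R=|Z(0)|+2b(\alpha_0).
\end{equation}

\begin{thm}\label{threshold}
Under the hypotheses of Theorem \ref{main}, let the stepsize be non-increasing with $\alpha(0)\le\alpha_0$.
\begin{enumerate}
\item If $\alpha_0<\alpha_*$, then $\|\bx(t)-x_*\|\le R$, and for all $0\le s\le t$,
\begin{equation}\label{bd1}
\|\bx(t)-x_*\|\le b(\alpha(s))+R\exp\Big(-\mu_0\sum_{k=s}^{t-1}\alpha(k)\Big).
\end{equation}
If in addition $1/\alpha(k+1)-1/\alpha(k)\le\delta<\mu_0$ for all $k$, then
\begin{equation}\label{bd2}
\|\bx(t)-x_*\|\le\frac{\Lambda\zeta}{\gamma(\mu_0-\delta)}\,\alpha(t)+R\exp\Big(-\mu_0\sum_{k=0}^{t-1}\alpha(k)\Big).
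\end{equation}
For a constant stepsize $\alpha$, the worst-case error $|Z(t)|$ tends to $b(\alpha)$.
\item If $\alpha(t)\ge\alpha_1\ge\alpha_*$ for all $t<T$, then the worst-case error satisfies
$$
|Z(T)|\ge c_1\big(\rho^TU_0+\alpha_1\zeta T\big).
$$
Here $\rho$ is the largest eigenvalue of $M_{\alpha_1}$, and $c_1>0$ depends only on $M_{\alpha_1}$. We have $\rho=1$ if $\alpha_1=\alpha_*$, and $\rho>1$ if $\alpha_1>\alpha_*$.
\end{enumerate}
\end{thm}

For $\ell=L$ this closes the gap between \eqref{ck} and the divergent example of \cite{CK}. For $\alpha(t)=a/(t+w)^p$, estimate \eqref{bd2} applies with $\delta=pw^{p-1}/a$ whenever this number is below $\mu_0$.

The next two theorems need neither \eqref{step} nor \eqref{init}. We call a bound \emph{attained} if, for all values of the parameters involved, some problem satisfying Assumptions \ref{a1}--\ref{a3} gives equality with $\lim$ in place of $\limsup$.

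\begin{thm}\label{rate1}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, and let $\alpha(t)=a/(t+w)^p$ with $0<p<1$, $a>0$ and $w\ge1$. Then, for all initial points,
$$
\limsup_{t\to\infty}t^p\|\bx(t)-x_*\|\le\frac{a\Lambda\zeta}{\mu\gamma},\qquad
\limsup_{t\to\infty}t^p|\bar x(t)-x_*|\le\frac{a\sigma\zeta}{\mu\gamma}.
$$
Both bounds are attained.
\end{thm}

The factor $\Lambda/\mu$ increases from $\sqrt{L/\mu}$ to $L/\mu$ as $\ell$ goes from $0$ to $L$. This is the exact asymptotic price of nonconvex local costs.

\begin{thm}\label{rate2}
Suppose that Assumptions \ref{a1}--\ref{a3} hold, and let $\alpha(t)=a/(t+w)$ with $a>0$ and $w\ge1$. The following hold for all initial points.
\begin{enumerate}
\item If $\mu a>1$, then
\begin{align*}
\limsup_{t\to\infty}t\,\|\bx(t)-x_*\|&\le\frac{a\zeta}{\gamma}\sqrt{1+\frac{a^2\sigma^2}{(\mu a-1)^2}},\\
\limsup_{t\to\infty}t\,|\bar x(t)-x_*|&\le\frac{a^2\sigma\zeta}{\gamma(\mu a-1)}.
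\end{align*}
\item If $\mu a=1$, then $\displaystyle\limsup_{t\to\infty}\frac{t}{\log t}\|\bx(t)-x_*\|\le\frac{\sigma\zeta}{\gamma\mu^2}$.
\item If $\mu a<1$, then $\|\bx(t)-x_*\|=O(t^{-\mu a})$.
\end{enumerate}
The bounds in (1) and (2) are attained, and the exponent in (3) cannot be improved.
\end{thm}

Finally we optimize over all non-increasing stepsizes, including those that depend on the horizon.

\begin{thm}\label{optimal}
Fix the constants of Theorem \ref{main}, with $\zeta>0$. Let $\mathcal E(T)$ be the infimum of the worst-case value $U(T)$ of $|\bar x(T)-x_*|$ over all non-increasing stepsizes with $\alpha(0)\le\alpha_0$. Then
$$
\lim_{T\to\infty}T\,\mathcal E(T)=\frac{4\sigma\zeta}{\gamma\mu^2},
$$
and this limit is achieved by $\alpha(t)=2/(\mu(t+w))$ for any $w\ge\max\{1,2/(\mu\alpha_0)\}$.
\end{thm}

\section{Sequential Estimates}\label{sec3}

In this section Assumptions \ref{a1}--\ref{a3} and \eqref{step} hold, and we consider one step with stepsize $0<\alpha\le\alpha_0$. Put $A=1-\alpha c$ and $B=\beta-\alpha c$. By \eqref{step} and the triangle inequality,
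\begin{equation}\label{AB}
A-B=\gamma,\qquad A-\alpha K=1-\alpha L\ge\gamma\cos^2\theta,\qquad\|(W-\alpha cI)(I-J)\|_2\le B.
\end{equation}
In particular $A\ge\alpha K$ and $B\ge0$. The definition of $\theta$ gives
\begin{equation}\label{trig}
K\cos2\theta=c-\mu,\qquad K\sin2\theta=\sigma,\qquad K+K\cos2\theta=L-\mu.
\end{equation}

For $\bz\in(\R^d)^m$ define
$$
E(\bz)_i=Lz_i-\nabla f_i(x_*+z_i)+\nabla f_i(x_*),\qquad G(\bz)=E(\bz)-K\bz .
$$
Lemma \ref{coco}, applied to $\frac L2|\cdot|^2-f_i$ with $C=2K$, gives
\begin{equation}\label{Ecoco}
\|E(\bz)-E(\bz')\|^2\le2K\ip{E(\bz)-E(\bz')}{\bz-\bz'}.
\end{equation}
Expanding the square shows that this is equivalent to $G$ being $K$-Lipschitz. The same lemma, applied to $\frac L2|\cdot|^2-f$ with $C=L-\mu$, gives
\begin{equation}\label{Ebar}
\big|\overline{E(y)}\big|\le(L-\mu)|y|\qquad\text{for }y\in\R^d .
\end{equation}
Let $\mathbf g=(\nabla f_i(x_*))_{i}$, so that $\bar g=0$ and $\|\mathbf g\|\le\zeta$. In the variable $\bz=\bx-x_*$, one step of \eqref{dgd} reads
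\begin{equation}\label{onestep}
\bz^+=A\bar z+\alpha G(\bz)+(W-\alpha cI)\bz^\perp-\alpha\mathbf g .
\end{equation}

We test \eqref{onestep} against unit vectors. Fix $\chi\in[0,\pi/2]$, set $\vartheta=(2\theta-\chi)_+\in[0,\pi)$, and let $\bq\in(\R^d)^m$ satisfy
\begin{equation}\label{test}
|\bar q|=\cos\chi,\qquad\|\bq^\perp\|=\sin\chi .
\end{equation}
We start with the points at which all agents agree.

\begin{lem}\label{cons}
The number $S=A\cos\chi+\alpha K\cos\vartheta$ is nonnegative, and
$$
\ip{Ay+\alpha G(y)}{\bq}\le S|y|\qquad\text{for all }y\in\R^d.
$$
\end{lem}

\begin{proof}
Since $\vartheta\le\pi-\chi$, we have $\cos\vartheta\ge-\cos\chi$. Hence $S\ge(A-\alpha K)\cos\chi\ge0$.

We may assume $y\ne0$. Let $\nu_1=|\overline{E(y)}|$ and $\nu_2=\|E(y)^\perp\|$. As $E(0)=0$, inequality \eqref{Ecoco} gives $\nu_1^2+\nu_2^2\le2K\nu_1|y|$, that is,
$$
(\nu_1-K|y|)^2+\nu_2^2\le K^2|y|^2 .
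$$
So there is $\omega\in[0,\pi]$ with $\nu_1=K|y|(1+\cos\omega)$ and $\nu_2\le K|y|\sin\omega$. By \eqref{Ebar} and \eqref{trig} we have $\omega\ge2\theta$, and thus $\vartheta\le|\omega-\chi|\le\pi$. Therefore
$$
\ip{E(y)}{\bq}\le\nu_1\cos\chi+\nu_2\sin\chi\le K|y|\big(\cos\chi+\cos(\omega-\chi)\big)\le K|y|(\cos\chi+\cos\vartheta).
$$
The claim follows from $Ay+\alpha G(y)=(A-\alpha K)y+\alpha E(y)$ and $\ip{y}{\bq}\le|y|\cos\chi$.
\end{proof}

We now pass to a general point by comparing it with a well-chosen $y$.

\begin{lem}\label{key}
Write $(u,v)=(|\bar z|,\|\bz^\perp\|)=(r\cos\phi,r\sin\phi)$ with $r\ge0$ and $\phi\in[0,\pi/2]$, and let $(u^+,v^+)$ be the corresponding pair for $\bz^+$. Then for every $\chi\in[0,\pi/2]$,
\begin{equation}\label{keyineq}
u^+\cos\chi+v^+\sin\chi\le Au\cos\chi+(Bv+\alpha\zeta)\sin\chi+\alpha Kr\cos\big((2\theta-\phi-\chi)_+\big).
\end{equation}
\end{lem}

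\begin{proof}
Choose $\bq$ satisfying \eqref{test} such that the left side of \eqref{keyineq} equals $\ip{\bz^+}{\bq}$. The last two terms of \eqref{onestep} have mean zero, so by \eqref{AB} they contribute at most $(Bv+\alpha\zeta)\sin\chi$.

To estimate the first two terms, take unit vectors $\hat z,\hat q\in\R^d$ with $\bar z=u\hat z$ and $\bar q=\hat q\cos\chi$. For $\tau\ge0$ set
$$
y=\tau\hat z\quad\text{if }\tau\le u,\qquad y=\bar z+(\tau-u)\hat q\quad\text{if }\tau>u .
$$
In both cases
$$
|y|\le\tau,\qquad\ip{\bar z-y}{\bq}\le(u-\tau)\cos\chi,\qquad\|\bz-y\|^2=v^2+(u-\tau)^2 .
$$
Lemma \ref{cons} and the Lipschitz bound on $G$ now give
\begin{align*}
\ip{A\bar z+\alpha G(\bz)}{\bq}
&=\ip{Ay+\alpha G(y)}{\bq}+A\ip{\bar z-y}{\bq}+\alpha\ip{G(\bz)-G(y)}{\bq}\\
&\le S\tau+A(u-\tau)\cos\chi+\alpha K\sqrt{v^2+(u-\tau)^2}\\
&=Au\cos\chi+\alpha K\Big[\tau\cos\vartheta+\sqrt{v^2+(u-\tau)^2}\Big].
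\end{align*}
If $\vartheta\le\phi$, take $\tau=0$, and the bracket equals $r$. If $\vartheta>\phi$, take
$$
\tau=u-v\cot\vartheta=\frac{r\sin(\vartheta-\phi)}{\sin\vartheta}\ge0 .
$$
The square root then equals $v/\sin\vartheta$, and the bracket equals $u\cos\vartheta+v\sin\vartheta=r\cos(\vartheta-\phi)$. Since $(\vartheta-\phi)_+=(2\theta-\phi-\chi)_+$, this proves \eqref{keyineq}.
\end{proof}

\section{The comparison principle and uniform boundedness}\label{sec4}

We record two descriptions of $M_\alpha$. By \eqref{trig},
\begin{equation}\label{Mtrig}
\ip{M_\alpha e(\omega)}{e(\chi)}=A\cos\omega\cos\chi+B\sin\omega\sin\chi+\alpha K\cos(2\theta-\omega-\chi).
\end{equation}
Moreover,
\begin{equation}\label{MH}
M_\alpha=I-\gamma e_2e_2^T-\alpha H,\qquad H=LI-(L+\ell)e(\theta)e(\theta)^T.
\end{equation}
With $n=(\sin\theta,-\cos\theta)^T$ we have $He(\theta)=-\ell e(\theta)$ and $Hn=Ln$. We write
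$$
Z(t)=P(t)e(\theta)+Q(t)n .
$$
In the proofs we omit the argument $t$ and mark values at time $t+1$ by a superscript $+$.

\begin{lem}\label{inv}
Under the hypotheses of Theorem \ref{main}(1), for all $t\ge0$,
\begin{equation}\label{cone}
P(t)>0,\qquad Q(t)\ge0,\qquad\gamma P(t)\sin\theta\ge\alpha(t)\zeta,
\end{equation}
and
\begin{equation}\label{lower}
V(t)\ge\frac{1-\beta^t}{\gamma}\,\zeta\alpha(t)\ge0,\qquad U(t+1)\ge\Big(1-\frac\mu L\Big)U(t)>0 .
\end{equation}
\end{lem}

\begin{proof}
For $t=0$, \eqref{cone} follows from \eqref{init}. Using \eqref{MH} and $V=P\sin\theta-Q\cos\theta$, we find
\begin{align*}
P^+&=(1+\alpha\ell-\gamma\sin^2\theta)P+\gamma Q\sin\theta\cos\theta+\alpha\zeta\sin\theta,\\
Q^+&=(1-\alpha L-\gamma\cos^2\theta)Q+(\gamma P\sin\theta-\alpha\zeta)\cos\theta .
\end{align*}
If \eqref{cone} holds at time $t$, then $P^+>0$, and $Q^+\ge0$ by \eqref{AB}. Also
$$
\gamma P^+\sin\theta-\alpha\zeta\ge(1-\gamma\sin^2\theta)(\gamma P\sin\theta-\alpha\zeta)\ge0 .
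$$
Since $\alpha^+\le\alpha$, this proves \eqref{cone} by induction. Next, \eqref{MH} gives
$$
V^+=\beta V+\alpha(\zeta+\ell P\sin\theta+LQ\cos\theta)\ge\beta V+\alpha\zeta .
$$
Iterating this and using the monotonicity of the stepsize, we obtain the bound on $V$. The bound on $U$ follows from $U^+=(1-\alpha\mu)U+\alpha\sigma V$ and $\alpha\le1/L$.
\end{proof}

For $X\in[0,\infty)^2$ and $Z\in\R^2$ we write $X\preceq Z$ if
$$
\ip{X}{e(\chi)}\le\ip{Z}{e(\chi\wedge\theta)}\qquad\text{for all }\chi\in[0,\pi/2].
$$
Suppose that $X=(u,v)^T=re(\phi)\preceq Z$. The choices $\chi=0$, $\chi=\phi$ and $\chi=\max\{\phi,\theta\}$ give
\begin{equation}\label{order}
u\le U,\qquad|X|\le|Z|,\qquad N(X):=r\cos\big((\theta-\phi)_+\big)\le P .
\end{equation}
We apply this relation to $X(t)=(|\bar x(t)-x_*|,\|\bx(t)^\perp\|)^T$.

\begin{lem}\label{comp}
Under the hypotheses of Theorem \ref{main}(1), if $X(t)\preceq Z(t)$, then $X(t+1)\preceq Z(t+1)$.
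\end{lem}

\begin{proof}
\emph{Step 1: enlarging $v$.} The right side of \eqref{keyineq} is nondecreasing in $v$ for fixed $u$, because $B\ge0$ and
$$
r\cos\big((\vartheta-\phi)_+\big)=\max_{\vartheta\le\omega\le\pi}(u\cos\omega+v\sin\omega).
$$
The same formula with $\theta$ in place of $\vartheta$ shows that $N$ is continuous and $N(X)\ge v$. By \eqref{order}, we may therefore increase $v$ until $N(X)=P$. From now on $X=(u,v)^T=re(\phi)$ denotes the enlarged vector. It still satisfies $u\le U$. With $r$ fixed, define the $C^1$ function
$$
\Gamma(\omega,\chi)=r\Big[A\cos(\omega-\chi)-\gamma\sin\omega\sin\chi+\alpha K\cos\big((2\theta-\omega-\chi)_+\big)\Big]+\alpha\zeta\sin\chi
$$
on $[0,\pi/2]^2$. Since $B=A-\gamma$, Lemma \ref{key} gives $\ip{X(t+1)}{e(\chi)}\le\Gamma(\phi,\chi)$.

\emph{Step 2: reducing both angles.} We claim that
\begin{equation}\label{clip}
\Gamma(\phi,\chi)\le\Gamma(\phi\wedge\theta,\chi\wedge\theta).
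\end{equation}
If $\chi\ge\max\{\omega,\theta\}$, then $(2\theta-\omega-\chi)_+\le\chi-\omega\le\pi/2$, and so
\begin{equation}\label{dchi}
\partial_\chi\Gamma\le-r\big[(1-\alpha L)\sin(\chi-\omega)+\gamma\sin\omega\cos\chi\big]+\alpha\zeta\cos\chi .
\end{equation}
The same computation with the variables exchanged shows that
\begin{equation}\label{domega}
\partial_\omega\Gamma\le0\qquad\text{if }\omega\ge\max\{\chi,\theta\}.
\end{equation}

Suppose first that $\phi\le\theta$, so that $P=r\cos(\theta-\phi)$. For $\chi\ge\theta$, \eqref{AB} gives
$$
(1-\alpha L)\sin(\chi-\phi)\ge\gamma\cos^2\theta\sin(\chi-\phi)\ge\gamma\cos\chi\cos\theta\sin(\theta-\phi).
$$
We insert this in \eqref{dchi} and use $\cos\theta\sin(\theta-\phi)+\sin\phi=\sin\theta\cos(\theta-\phi)$. By \eqref{cone},
$$
\partial_\chi\Gamma(\phi,\chi)\le-(\gamma P\sin\theta-\alpha\zeta)\cos\chi\le0 ,
$$
which proves \eqref{clip} in this case.

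Suppose next that $\phi>\theta$. Then $r=P$, and $\gamma r\sin\theta\ge\alpha\zeta$ by \eqref{cone}. If $\chi\le\theta$, then \eqref{clip} follows from \eqref{domega}. Let $\chi>\theta$. On the square $[\theta,\pi/2]^2$, inequalities \eqref{dchi} and \eqref{domega} show that $\Gamma$ is non-increasing in the larger of its two arguments. Thus $\Gamma(\phi,\chi)\le\Gamma(\phi\wedge\chi,\phi\wedge\chi)$. On the diagonal of the square,
$$
\Gamma(\omega,\omega)=r(A+\alpha K)-\gamma r\sin^2\omega+\alpha\zeta\sin\omega .
$$
This is non-increasing in $\omega$ because $2\gamma r\sin\omega\ge\alpha\zeta$. Hence $\Gamma(\phi,\chi)\le\Gamma(\theta,\theta)$, and \eqref{clip} is proved.

\emph{Step 3: comparing with $Z$.} Put $X'=re(\phi\wedge\theta)$ and $\chi'=\chi\wedge\theta$. Since $\ip{X'}{e(\theta)}=P$, we have $Z-X'=\tau n$ for some real $\tau$. If $\phi\le\theta$, then $\tau\sin\theta=U-u\ge0$. If $\phi>\theta$, then $\tau=Q\ge0$. By \eqref{Mtrig},
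$$
\Gamma(\phi\wedge\theta,\chi')=\ip{M_\alpha X'+\alpha\zeta e_2}{e(\chi')}=\ip{Z^+}{e(\chi')}-\tau\ip{M_\alpha n}{e(\chi')}.
$$
Finally, by \eqref{MH},
$$
\ip{M_\alpha n}{e(\chi')}=(1-\alpha L)\sin(\theta-\chi')+\gamma\cos\theta\sin\chi'\ge0 .
$$
Combining the three steps gives $\ip{X(t+1)}{e(\chi)}\le\ip{Z^+}{e(\chi\wedge\theta)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
We have $X(0)\le Z(0)$ coordinatewise, and the polar angle of $Z(0)$ lies in $[0,\theta]$. Hence
$$
\ip{X(0)}{e(\chi)}\le\ip{Z(0)}{e(\chi)}\le\ip{Z(0)}{e(\chi\wedge\theta)}\qquad\text{for }\chi\in[0,\pi/2].
$$
By Lemma \ref{comp}, $X(t)\preceq Z(t)$ for all $t$. Since $|X(t)|=\|\bx(t)-x_*\|$, estimate \eqref{exact} follows from \eqref{order}.
\end{proof}

To bound $Z(t)$ we follow the fixed point of \eqref{rec} as the stepsize decreases. The same device is applied to the minimizer of the penalized cost in \cite{C}.

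\begin{lem}\label{planar}
Let $\alpha_0\le1/L$ and $\alpha_0<\alpha_*$, and let the stepsize be non-increasing with $\alpha(0)\le\alpha_0$. Then, for any $Z(0)\in\R^2$, the conclusions of Theorem \ref{threshold}(1) hold with $|Z(t)|$ in place of $\|\bx(t)-x_*\|$.
\end{lem}

\begin{proof}
A direct computation gives
\begin{equation}\label{dettr}
\det(I-M_\alpha)=\alpha(\mu\gamma-L\ell\alpha),\qquad\operatorname{tr}(I-M_\alpha)=\gamma+(L-\ell)\alpha .
\end{equation}
For $\alpha\le\alpha_0$ both numbers are positive. So the smallest eigenvalue of the symmetric matrix $I-M_\alpha$ is at least their quotient, which is at least $\mu_0\alpha$. Since $\operatorname{tr}M_\alpha\ge0$, the norm of $M_\alpha$ is its largest eigenvalue. Hence $\|M_\alpha\|_2\le1-\mu_0\alpha$.

The map $Z\mapsto M_\alpha Z+\alpha\zeta e_2$ has the fixed point $Z_\alpha=b(\alpha)(\sigma,\mu)^T/\Lambda$, whose norm is $b(\alpha)$. This proves the assertion on constant stepsizes. In general, put
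$$
y(t)=|Z(t)-Z_{\alpha(t)}|+b(\alpha(t)),
$$
so that $|Z(t)|\le y(t)$ and $y(0)\le R$. The points $Z_\alpha$ lie on one ray and $b$ is nondecreasing, so $|Z_\alpha-Z_{\alpha^+}|=b(\alpha)-b(\alpha^+)$. It follows that
\begin{equation}\label{yrec}
y^+\le(1-\mu_0\alpha)|Z-Z_\alpha|+b(\alpha)=(1-\mu_0\alpha)y+\mu_0\alpha\,b(\alpha).
\end{equation}
In particular $y^+\le y$, whence $y\le R$. For $t\ge s$, \eqref{yrec} gives
$$
y^+-b(\alpha(s))\le(1-\mu_0\alpha)\big(y-b(\alpha(s))\big),
$$
and iterating this yields \eqref{bd1}.

For \eqref{bd2}, put $C=\Lambda\zeta/(\gamma(\mu_0-\delta))$. We have $\mu_0b(\alpha)\le\Lambda\zeta\alpha/\gamma=C(\mu_0-\delta)\alpha$ and $\alpha^+\ge\alpha/(1+\delta\alpha)\ge\alpha(1-\delta\alpha)$. Thus \eqref{yrec} gives $y^+-C\alpha^+\le(1-\mu_0\alpha)(y-C\alpha)$, and we iterate again.
\end{proof}

Theorem \ref{threshold}(1) follows from Theorem \ref{main}(1) and Lemma \ref{planar}.

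\subsection{Sharpness of Theorems \ref{main} and \ref{threshold}}\label{sharp}
Take an integer $k\ge\tan^2\theta$. Suppose that $W$ is doubly stochastic and that there are unit vectors $\xi_1,\dots,\xi_m\in\R^k$ with
\begin{equation}\label{frame}
\sum_{j=1}^mw_{ij}\xi_j=\beta\xi_i,\qquad\frac1m\sum_{i=1}^m\xi_i\xi_i^T=\frac1kI_k .
\end{equation}
Summing the first relation over $i$ shows that $\sum_i\xi_i=0$. Regard $\R^k$ as a subspace of $\R^{k+1}$, and let $\xi_0$ be a unit normal to it. Define
\begin{equation}\label{example}
f_i(x)=\frac L2|x|^2-\frac{L+\ell}2\ip{\psi_i}{x}^2-\zeta\ip{\xi_i}{x},\qquad\psi_i=\xi_0\cos\theta+\xi_i\sin\theta .
\end{equation}

\begin{lem}\label{extremal}
The costs \eqref{example} satisfy Assumptions \ref{a1} and \ref{a2}, with $x_*=0$ and $|\nabla f_i(x_*)|=\zeta$. If $x_i(0)=U_0\xi_0+V_0\xi_i$, then for any stepsizes
$$
x_i(t)=U(t)\xi_0+V(t)\xi_i\qquad\text{for all }i\text{ and }t.
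$$
\end{lem}

\begin{proof}
The Hessian $H_i=LI-(L+\ell)\psi_i\psi_i^T$ has the eigenvalues $L$ and $-\ell$, so Assumption \ref{a1} holds. By \eqref{frame}, the matrix $\frac1m\sum_i\psi_i\psi_i^T$ acts as $\cos^2\theta$ on $\xi_0$ and as $k^{-1}\sin^2\theta\le\cos^2\theta$ on $\R^k$. The smallest eigenvalue of $\nabla^2f$ is therefore $L-(L+\ell)\cos^2\theta=\mu$. The vectors $\nabla f_i(0)=-\zeta\xi_i$ sum to zero, so $x_*=0$. Finally,
$$
H_i\xi_0=\mu\xi_0-\sigma\xi_i,\qquad H_i\xi_i=-\sigma\xi_0+(L-\ell-\mu)\xi_i .
$$
Together with \eqref{frame}, these identities turn \eqref{dgd} into \eqref{rec}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
Let $m=k+1$ and $W=\beta I+\gamma J$. Let the $\xi_i$ be the vertices of a regular simplex inscribed in the unit sphere of $\R^k$. Then \eqref{frame} and Assumption \ref{a3} hold. The hypothesis \eqref{step} forces $\beta\ge c\alpha_0$, and $(W-c\alpha_0I)(I-J)=(\beta-c\alpha_0)(I-J)$. So this $W$ satisfies \eqref{step} as well. By Lemma \ref{extremal}, $|x_i(t)|=|Z(t)|$ and $\bar x(t)=U(t)\xi_0$, where $U(t)>0$ by Lemma \ref{inv}.
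\end{proof}

\begin{rem}
Sparse networks attain the worst case too. Consider the ring with $m\ge3$ agents, $w_{ii}=1/2$ and $w_{i,i\pm1}=1/4$, for which $\beta=\cos^2(\pi/m)$. It satisfies \eqref{frame} with $k=2$ and $\xi_i=e(2\pi i/m)$. Hence it is extremal whenever $L\ge3\mu$ and $(L-\ell)\alpha_0\le\beta$. We do not claim that every network with a given $\beta$ is extremal.
\end{rem}

\begin{proof}[Proof of Theorem \ref{threshold}(2)]
The assertions on $\rho$ follow from \eqref{dettr}. The symmetric matrix $M_{\alpha_1}$ has positive off-diagonal entries, so $\rho$ has a unit eigenvector $\lambda=(\lambda_1,\lambda_2)^T$ with $c_1:=\lambda_1\wedge\lambda_2>0$. By \eqref{MH}, the vector $-\alpha_1H\lambda=(\rho-1)\lambda+\gamma\lambda_2e_2$ has nonnegative entries. Hence, for $\alpha\ge\alpha_1$,
$$
M_\alpha\lambda=\rho\lambda-(\alpha-\alpha_1)H\lambda\ge\rho\lambda\qquad\text{coordinatewise}.
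$$
The entries of $Z(t)$ are nonnegative by \eqref{lower}. Thus for $t<T$,
$$
\ip{Z(t+1)}{\lambda}\ge\rho\ip{Z(t)}{\lambda}+\alpha_1\zeta\lambda_2 .
$$
Iterating this and using $|Z(T)|\ge\ip{Z(T)}{\lambda}$ gives the result.
\end{proof}

\section{Convergence Analysis}\label{sec5}

The rates follow from the long-time behavior of \eqref{rec}, which is described in the next proposition. Its proof is in Appendix \ref{app}.

\begin{prop}\label{asym}
Let $\alpha(t)=a/(t+w)^p$ with $a>0$, $w\ge1$ and $0<p\le1$. Let $Z(t)$ satisfy \eqref{rec} for $t\ge t_0$, with arbitrary $Z(t_0)\in\R^2$. Put $\delta=0$ if $p<1$, and $\delta=1/a$ if $p=1$. Then $V(t)/\alpha(t)\to\zeta/\gamma$, and the following hold.
\begin{enumerate}
\item If $\delta<\mu$, then $U(t)/\alpha(t)\to\sigma\zeta/(\gamma(\mu-\delta))$.
\item If $\delta=\mu$, then $tU(t)/\log t\to\sigma\zeta/(\gamma\mu^2)$.
\item If $\delta>\mu$, then $U(t)=O(t^{-\mu a})$.
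\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorems \ref{rate1} and \ref{rate2}]
Fix $\beta'\in(\beta,1)$, and choose $t_0$ so large that
$$
(L-\ell)\alpha(t_0)\le\beta'-\beta\qquad\text{and}\qquad L\alpha(t_0)\le\sin^2\theta .
$$
Then \eqref{step} holds with $\beta'$ in place of $\beta$ and $\alpha_0=\alpha(t_0)$. By Remark \ref{range}(d), Theorem \ref{main}(1) applies to the iteration started at time $t_0$. So \eqref{exact} holds for $t\ge t_0$, with a solution of \eqref{rec} for the parameter $\beta'$. Proposition \ref{asym} and $\Lambda^2=\sigma^2+\mu^2$ give all the stated upper bounds with $1-\beta'$ in place of $\gamma$. Now let $\beta'\downarrow\beta$.

Lemma \ref{extremal} holds for arbitrary stepsizes. By Proposition \ref{asym}, the problem \eqref{example} with $W=\beta I+\gamma J$ therefore attains the bounds of Theorem \ref{rate1} and of Theorem \ref{rate2}(1),(2).

If $p=1$ and $\mu a<1$, take $f_i=\frac\mu2|\cdot|^2$ and $x_i(0)=x_0\ne0$ for all $i$. Then $|x_i(t)|=|x_0|\prod_{s<t}(1-\mu a/(s+w))$, which is asymptotic to a positive multiple of $t^{-\mu a}$.
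\end{proof}

\begin{proof}[Proof of Theorem \ref{optimal}]
Put $C_*=4\sigma\zeta/(\gamma\mu^2)$. For $\alpha(t)=2/(\mu(t+w))$, Proposition \ref{asym} gives $TU(T)\to C_*$. It remains to prove a lower bound that is uniform in the stepsize.

Fix $\varepsilon\in(0,1)$ and $t_0\ge1$ with $\beta^{t_0}\le\varepsilon$, and put $C=(1-\varepsilon)C_*$. For $t\ge t_0$, \eqref{lower} gives
$$
U-U^+=\alpha\mu U-\alpha\sigma V\le\alpha\mu U-(1-\varepsilon)\frac{\sigma\zeta}{\gamma}\alpha^2\le\frac{U^2}{C},
$$
where the last step maximizes over $\alpha$. Let $Y=1/U$ and $\kappa=L/(L-\mu)$. If $U\le\varepsilon C$, then $U^+\ge(1-\varepsilon)U$, and so
$$
Y^+-Y=\frac{U-U^+}{UU^+}\le\frac1{(1-\varepsilon)C}.
$$
If $U>\varepsilon C$, then $Y^+\le\kappa/(\varepsilon C)$ by \eqref{lower}. Also $Y(t_0)\le\kappa^{t_0}/U_0$ by \eqref{lower}. By induction, for $T\ge t_0$,
$$
\frac1{U(T)}\le\max\Big\{\frac{\kappa^{t_0}}{U_0},\frac{\kappa}{\varepsilon C}\Big\}+\frac{T}{(1-\varepsilon)^2C_*}.
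$$
The right side does not depend on the stepsize. Hence $\liminf_{T\to\infty}T\mathcal E(T)\ge(1-\varepsilon)^2C_*$, and we let $\varepsilon\to0$.
\end{proof}

\section{A numerical comparison}\label{sec6}

We evaluate our formulas at the constants reported for the least squares experiment of \cite[Section 6]{CK}: $L=17.1256$, $\mu=0.6961$ and $\beta=0.9482$. No new simulation is involved. The local costs there are convex, so $\ell=0$.

Condition \eqref{ck} allows initial stepsizes up to about $1.1\cdot10^{-4}$. By Remark \ref{range}(c), Theorem \ref{threshold}(1) applies to any such network for initial stepsizes below $(1-\beta)/L\approx3.0\cdot10^{-3}$. If $W$ is symmetric and positive semidefinite, it applies up to $\beta/L\approx5.5\cdot10^{-2}$ by Remark \ref{range}(b).

For $p<1$, Theorem \ref{rate1} bounds the error of the average asymptotically by $4.86\,\zeta\,\alpha(t)/\gamma$. In our normalization, the leading term of the bound in \cite{CK} is asymptotically at least
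$$
25.6\cdot4^p\sqrt e\,\big(D+2L|\bar x(0)-x_*|\big)\frac{\alpha(t)}{\gamma}.
$$

\section{Conclusion}

For a strongly convex total cost and smooth, possibly nonconvex local costs, the worst case of DGD under \eqref{step} and \eqref{init} is a single quadratic problem, whose error obeys the recursion \eqref{rec}. This determines the stability threshold, the sharp rates for $a/(t+w)^p$, and an asymptotically optimal non-increasing stepsize. We have not determined the exact finite-time worst case outside \eqref{step} and \eqref{init}, or on a prescribed network that does not satisfy \eqref{frame}.

\appendix
\section{Proof of Proposition \ref{asym}}\label{app}

We use a standard fact on averaged recursions. Arguments of this kind, and the three regimes for $p=1$, go back to Chung \cite{Ch}.

\begin{lem}\label{avg}
Let $y(t+1)=(1-\varepsilon_t)y(t)+\varepsilon_th_t$ for large $t$, where $0<\varepsilon_t\le1$, $\sum_t\varepsilon_t=\infty$ and $h_t\to h$. Then $y(t)\to h$.
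\end{lem}

\begin{proof}
For large $s$ and all $t\ge s$, induction gives
$$
|y(t)-h|\le|y(s)-h|\prod_{k=s}^{t-1}(1-\varepsilon_k)+\sup_{k\ge s}|h_k-h| .
$$
Let $t\to\infty$ and then $s\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{asym}]
After increasing $t_0$ we may assume $\alpha(t_0)<\min\{1/L,\alpha_*\}$. Lemma \ref{planar} then applies from time $t_0$. Since $\sum_t\alpha(t)=\infty$, it gives $\limsup_t|Z(t)|\le b(\alpha(s))$ for every $s\ge t_0$. Thus $Z(t)\to0$.

Put $\delta_t=1/\alpha(t+1)-1/\alpha(t)$. Then $\delta_t\to\delta$ and $\alpha(t)/\alpha(t+1)=1+\delta_t\alpha(t)\to1$. The second row of \eqref{rec} reads $V^+=\beta V+\alpha(\zeta+o(1))$. Hence $\widetilde V=V/\alpha$ satisfies
$$
\widetilde V^+=\beta(1+\delta_t\alpha)\widetilde V+\zeta+o(1).
$$
Lemma \ref{avg} with $\varepsilon_t=1-\beta(1+\delta_t\alpha(t))\to\gamma$ shows that $\widetilde V\to\zeta/\gamma$.

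Suppose that $\delta<\mu$. By the first row of \eqref{rec}, $\widetilde U=U/\alpha$ satisfies
\begin{align*}
\widetilde U^+&=(1+\delta_t\alpha)\big[(1-\mu\alpha)\widetilde U+\sigma\alpha\widetilde V\big]\\
&=\big(1-(\mu-\delta+o(1))\alpha\big)\widetilde U+\Big(\frac{\sigma\zeta}{\gamma}+o(1)\Big)\alpha .
\end{align*}
Lemma \ref{avg} gives (1).

Suppose that $\delta\ge\mu$, so that $p=1$ and $\mu a\le1$. Put $\pi_t=\prod_{s=t_0}^{t-1}(1-\mu\alpha(s))$. The factors are positive and $\sum_s\alpha(s)^2<\infty$, so $t^{\mu a}\pi_t\to C$ for some $C>0$. The first row of \eqref{rec} gives
$$
\frac{U(t)}{\pi_t}=U(t_0)+\sum_{s=t_0}^{t-1}\frac{\sigma\alpha(s)V(s)}{\pi_{s+1}},\qquad
\frac{\sigma\alpha(s)V(s)}{\pi_{s+1}}=\Big(\frac{\sigma\zeta a^2}{\gamma C}+o(1)\Big)s^{\mu a-2}.
$$
If $\mu a=1$, the sum equals $(\sigma\zeta/(\gamma\mu^2C)+o(1))\log t$, which proves (2). If $\mu a<1$, the sum converges, which proves (3).
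\end{proof}

\end{document}
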